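# RELAXATION WITH LIMITED DUAL DETERIORATION: TIGHT BOUNDS FOR THE ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider methods for the dual assignment problem that change a few prices at a time and never let the dual cost exceed its initial value by more than δ. At every density there are problems on which any such method, started from zero prices, needs Ω(N² log(1+NC/δ)) price changes and Ω(NA log(1+NC/δ)) price messages just to halve the duality gap. Here N is the number of persons, A the number of arcs, and C the largest absolute value. The bounds hold even if the method knows the solution and changes a small constant fraction of all prices at once. For δ ≤ (NC)^{1/2}, an auction attains them.

We also give upper and lower bounds in terms of the profile of the graph. Finally, we prove an Ω(NA log C) message bound for methods that change a few prices at a time, read the values one bit at a time, and keep the gap within O(N) times the current precision.

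## 1. Introduction

The dual cost of the assignment problem is piecewise linear, and it has nonoptimal points at which no single price can be changed to advantage. Bertsekas [1] describes two remedies. One is to change a group of prices together. The other is to keep changing single prices while accepting a small deterioration of the dual cost. The auction algorithm follows the second approach, and with scaling it has complexity O(NA log(NC)) [1], [2]. Better bounds have since been obtained with global price updates [3], [4] and with interior point methods [5]. We ask whether a better choice of prices and stepsizes could give such an improvement within the second approach.

The closest lower bounds that we know concern particular rules. The price war in Fig. 6 of [1] defeats the auction with a fixed ε. Goldberg and Kennedy [6] show that push-relabel methods for matching and assignment, with specified selection rules and no global updates, can need Ω(NA) work. Konrad, Naidu, Walton and Wang [7] obtain Ω(N²) rounds for a matching auction with specified tie-breaking. Neither of these two bounds has a logarithmic factor.

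There are also results on whole classes of methods. For shortest paths, Eppstein [8] and Atalig et al. [9] bound the number of relaxation steps, but they must restrict what the method knows. Werner and Průša [10] study which points coordinate minimization can escape, without counting the steps to an optimum.

Our main bound is a statement about the geometry of the dual cost, so it makes no assumption on how the steps are chosen. We construct problems in which every path that halves the gap, and never raises the dual cost more than δ above its initial value, has Ω(N² log(1+NC/δ)) price changes. Reporting each change to the persons concerned takes Ω(NA log(1+NC/δ)) messages. Groups of up to cN prices do not help, where c is a positive constant. Conversely, for δ ≤ (NC)^{1/2}, an auction in which ε first grows and then shrinks attains both bounds. Thus for δ = 1, which the exact auction of [1] respects, *the worst-case message complexity of the second approach is Θ(NA log(NC)).*

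The factor N² comes from a graph parameter, the *profile* P. This is a one-sided version of the envelope size of a sparse matrix (see [11]). Let Λ = ln(1+γ₀/δ), where γ₀ is the initial gap, and suppose that Λ ≥ 1. On every graph, O((N+P)Λ log N) single price changes suffice, and the factor log N is sometimes necessary. On two copies of any indecomposable graph with n persons and profile P, joined by one arc, (P−n−1)Λ changes can be necessary. For planar graphs of bounded degree the worst case is Θ(N^{3/2}Λ).

Scaling methods allow a large deterioration at first, so they need a separate argument. We prove an Ω(NA log C) bound for those that read the values one bit at a time and keep the gap within O(N) times the current precision. This covers the auction with cost scaling, and with ε-scaling when increments are rounded to multiples of ε, under every bidding order. It does not cover ε-scaling with unrounded bids. Some restriction on deterioration or on information is unavoidable, since a method with neither restriction can move to an optimum in N changes.

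We use the integral extension of a submodular function [12], and we adapt an uncrossing argument of Bienstock and Seymour from graph searching [13]. Our count of bids follows the usual scaling analysis [2]. Increasing ε during a price war is a known heuristic [14]; the version given here keeps the deterioration within a prescribed limit.

Section 2 gives the definitions. The main lower bound is proved in Section 3, the upper bounds in Section 4, and the bound for scaling methods in Section 5.

## 2. Price Paths and the Profile of a Graph

There are N persons and N objects. Person i can be assigned to any object j in a set A(i), with integer value $a_{ij}$. Such a pair (i,j) is an *arc*. We assume that a complete assignment exists, and that $C=\max|a_{ij}|\ge1$. The profit margins and the dual cost are

$$\pi_i(p)=\max_{j\in A(i)}\{a_{ij}-p_j\},\qquad q(p)=\sum_i\pi_i(p)+\sum_jp_j .$$

The minimum of q equals the value of an optimal assignment. We call $\gamma(p)=q(p)-\min q$ the *gap*. If the numbering makes the assignment {(i,i)} optimal, then

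$$\gamma(p)=\sum_i\rho_i(p),\qquad \rho_i(p)=\max_{j\in A(i)}\{a_{ij}-a_{ii}+p_i-p_j\}\ge0. \tag{1}$$

A *k-path* is a finite sequence $p^0,p^1,\dots$ of real price vectors in which consecutive vectors differ in at most k coordinates. Prices may rise or fall by any amount. The *length* of the path is the total number of coordinate changes. Its *work* is the same total, with a change of $p_j$ counted once for each person i such that j ∈ A(i). This is the number of messages needed to keep all persons informed. The path has *deterioration at most δ* if

$$q(p^t)\le q(p^0)+\delta\qquad\text{for all }t .$$

For example, suppose that a method never increases some function Q with q ≤ Q ≤ q+δ. Then its deterioration is at most δ. This covers coordinate descent on the entropic smoothing of q with parameter ε, for which δ = Nε ln N.

The auction algorithm is another example. It maintains a partial assignment S satisfying ε-complementary slackness (ε-CS):

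$$a_{ij}-p_j\ge\pi_i(p)-\varepsilon\qquad\text{for all }(i,j)\in S.$$

In a *bid*, an unassigned person i takes an object attaining $\pi_i(p)$, displaces its owner if there is one, and raises its price by a finite amount that is at least ε and preserves ε-CS. If S is complete, adding the ε-CS inequalities gives γ(p) ≤ Nε. In that case S is optimal when ε < 1/N ([1], Proposition 1).

Let (S,p) be the current state, and let p′ be an earlier price vector from which p was reached by bids. For (i,j) ∈ S we have

$$\pi_i(p)+p_j\le a_{ij}+\varepsilon\le\pi_i(p')+p'_j+\varepsilon .$$

An unassigned object has received no bid in the meantime. Therefore

$$q(p)\le q(p')+N\varepsilon-\sum_{i\text{ unassigned}}\big(\pi_i(p')-\pi_i(p)\big), \tag{2}$$

and every term of the last sum is nonnegative. Thus the auction with fixed ε generates a 1-path with deterioration at most Nε. So does its Jacobi version, if the winning bids of each round are applied one by one.

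Now let G be a bipartite graph with n persons, a set V of n objects, and a complete assignment. For X ⊆ V define

$$f(X)=|X|-|\{i: A(i)\subseteq X\}| .$$

If the persons are numbered so that i ∈ A(i), then f(X) counts the i ∈ X for which A(i) is not contained in X. Hence f ≥ 0 and f(∅) = f(V) = 0. The definition also gives

$$f(X\cap X')+f(X\cup X')\le f(X)+f(X'),\qquad f(X\cup X')\le f(X)+|X'\setminus X| . \tag{3}$$

We call G *indecomposable* if f(X) ≥ 1 for every nonempty proper subset X.

The *profile* P(G) is the minimum, over all orderings of V, of the sum of f over the initial segments. The *width* w(G) is defined with the maximum in place of the sum.

For $p\in\mathbb R^V$ write $X_p(h)=\{j:p_j>h\}$. When all values are zero, the dual cost on G is

$$F(p)=\sum_jp_j-\sum_i\min_{j\in A(i)}p_j=\int_{-\infty}^{\infty}f(X_p(h))\,dh . \tag{4}$$

The second equality holds because i is counted in $f(X_p(h))$ exactly when $\min_{j\in A(i)}p_j\le h<p_i$.

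## 3. The Lower Bound

Raising all prices of G by the same amount leaves F unchanged. Raising them a few at a time does not. We first construct a measure of their common position that can move only slowly while F is small.

Let G be indecomposable. Put g(X) = f(X)−1 for nonempty proper subsets X, and g(∅) = g(V) = 0. Define

$$\Gamma(p)=\int g(X_p(h))\,dh=F(p)-(\max_jp_j-\min_jp_j)\ge0 . \tag{5}$$

**Proposition 1:** Let G be indecomposable, let k ≥ 1, and suppose that W = P(G)−kn is positive. There is a function y with $\min_jp_j\le y(p)\le\max_jp_j$ such that

$$y(p')-y(p)\le\kappa\,\Gamma(p)/W \tag{6}$$

whenever p and p′ differ in κ ≤ k coordinates.

**Proof:** A *walk to X* is a sequence of sets $\emptyset=X_0,X_1,\dots,X_s=X$, together with integers $k_t$ such that $|X_{t+1}\setminus X_t|\le k_t\le k$. Any number of elements may be dropped at a step. The cost of the walk is $\sum_{t<s}k_t\,g(X_t)$. Let ψ(X) be the least cost of a walk to X. We claim that ψ(V) ≥ W.

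Among the least-cost walks to V, choose one that minimizes first s, then $\sum_t g(X_t)$, and then $\sum_t|X_t|$. Suppose that $X_t\not\subseteq X_{t+1}$ for some t. Then t ≥ 1 and t+1 < s. Put $I=X_t\cap X_{t+1}$ and $U=X_t\cup X_{t+1}$. Each of the following cases contradicts the choice of the walk.

a) If I = ∅, then $|X_{t+1}|\le k_t$. So $\emptyset,X_{t+1},\dots,X_s$ is a shorter walk of no greater cost.

b) If U = V, then $|V\setminus X_t|\le k_t$. So $X_0,\dots,X_t,V$ is a shorter walk of no greater cost.

c) Otherwise all four sets are nonempty and proper, and (3) gives $g(I)+g(U)\le g(X_t)+g(X_{t+1})$. Replacing $X_{t+1}$ by U gives a walk with the same integers, and so does replacing $X_t$ by I. If $g(U)<g(X_{t+1})$, the first replacement reduces the sum of g without increasing the cost. If not, then $g(I)\le g(X_t)$. The second replacement then reduces the sum of the sizes without increasing the cost or the sum of g.

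The sets of the walk are therefore nested, and we can order V so that they are initial segments. Each of the n initial segments X ≠ V satisfies $X_t\subseteq X\subsetneq X_{t+1}$ for one t, and at most $k_t$ segments correspond to a given t. By (3),

$$f(X)\le f(X_t)+k-1\le g(X_t)+k .$$

Adding these inequalities gives P(G) ≤ ψ(V)+kn, which proves the claim.

Extending a walk by one step shows that

$$\psi(X')\le\psi(X)+\kappa\,g(X)\qquad\text{if }|X'\setminus X|\le\kappa\le k. \tag{7}$$

In particular, 0 = ψ(∅) ≤ ψ(X) ≤ ψ(V). Take any $b\le\min_jp_j$ and define

$$y(p)=b+\frac1{\psi(V)}\int_b^\infty\psi(X_p(h))\,dh .$$

This number does not depend on b, and it lies between the smallest and the largest price. If p and p′ differ in κ coordinates, then (7) applies to $X_p(h)$ and $X_{p'}(h)$ for every h. Integration gives (6). **Q.E.D.**

We now construct the hard problems. A *node* i consists of person i, object i, and the arc (i,i) with value 0. A *link* i→j is an arc (i,j) with j ≠ i.

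Take two copies G₁ and G₂ of G, with all values zero. Choose a node v₁ in G₁ and a node v₂ in G₂. Join them by a chain of L ≥ 1 links

$$v_2=z_0\to z_1\to\dots\to z_L=v_1,$$

each of value x > 0, whose L−1 inner nodes are new. Call this problem H(G,L,x).

Give price 0 to G₂, price lx to $z_l$, and price Lx to G₁. Then each person's own object is a best one, so the assignment {(i,i)} is optimal. It follows that γ = q, and that γ(0) = Lx.

For an arbitrary p and for ν = 1, 2, let $F_\nu,\Gamma_\nu,y_\nu$ be the values of F, Γ, y on the prices of $G_\nu$. Let $m_\nu$ and $M_\nu$ be the smallest and the largest of these prices. Put Y = y₁−y₂.

Let μ be the smallest price of an object of G₂ in A(v₂). Then

$$\rho_{v_2}(p)\ge(p_{v_2}-\mu)+(x+\mu-p_{z_1}),\qquad \rho_{z_l}(p)\ge x+p_{z_l}-p_{z_{l+1}}\quad(0<l<L).$$

The quantity $p_{v_2}-\mu$ is the term of v₂ in F₂. For every other node of the two copies, $\rho_i(p)$ is at least its term in F₁ or F₂. Adding over all nodes, and using (5), we obtain

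$$q(p)\ge F_1+F_2+Lx+m_2-M_1=\Gamma_1+\Gamma_2+Lx+M_2-m_1 .$$

Since y₁ ≥ m₁ and y₂ ≤ M₂, this gives

$$q(p)\ge\Gamma_1+\Gamma_2+Lx-Y. \tag{8}$$

Thus Γ₁ and Γ₂ can become large only after the two copies have moved apart, while by (6) the copies can move apart quickly only when Γ₁ or Γ₂ is large.

**Proposition 2:** Let G be indecomposable with n persons, let P(G) > k(n+1), and let δ > 0. In H(G,L,C), consider a k-path that starts at zero prices, has deterioration at most δ, and reduces the dual cost by D > 0. The number of its price changes within G₁ and G₂ is at least

$$\big(P(G)-k(n+1)\big)\ln(1+D/\delta).$$

**Proof:** Let $Z_t=\delta+Y(p^t)$. Since $q(p^t)\le LC+\delta$, inequality (8) gives

$$0\le\Gamma_1(p^t)+\Gamma_2(p^t)\le Z_t .$$

Initially Z₀ = δ. At the end, (8) gives Z ≥ δ+D.

Suppose that step t changes κ₁ prices in G₁ and κ₂ prices in G₂, and put κ = κ₁+κ₂. Apply (6) to this step in G₁ and to the reversed step in G₂. We obtain

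$$Z_{t+1}-Z_t\le(\kappa_1Z_t+\kappa_2Z_{t+1})/W .$$

If $Z_{t+1}>Z_t$, the right side is at most $\kappa Z_{t+1}/W$. Hence in all cases

$$Z_{t+1}\le Z_t\Big(1+\frac{\kappa}{W-\kappa}\Big)\le Z_t\,e^{\kappa/(W-k)} .$$

Multiplying over the steps, and noting that W−k = P(G)−k(n+1), gives the result. **Q.E.D.**

To obtain a large profile we use expanders. There are constants d₀ and α > 0 such that, for every large n, some undirected graph on n vertices has degrees at most d₀ and has at least α min{|X|, n−|X|} edges leaving each vertex set X (see [15]). Let A(i) consist of i, its neighbors in this graph, and i+1, …, i+d modulo n. Then

$$f(X)\ge(\alpha/d_0)\min\{|X|,n-|X|\}.$$

So G is indecomposable, P(G) = Ω(n²), and each object has at least d arcs. Take n = ⌊N/3⌋ and L = N−2n+1 ≥ N/3. Then H(G,L,C) has N persons and Θ(dN) arcs. Proposition 2 with D ≥ LC/2 gives our main bound.

**Proposition 3:** There is a constant c > 0 with the following property. For all large N and all integers C ≥ 1 and 1 ≤ d ≤ N/4, there is a problem with N persons, A = Θ(dN) arcs, and values in {0,C}, for which the following holds for every δ > 0 and k ≤ cN. Every k-path from zero prices that has deterioration at most δ and halves the gap satisfies

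$$\text{length}\ge cN^2\ln(1+NC/\delta),\qquad\text{work}\ge cNA\ln(1+NC/\delta).$$

A similar bound holds if we require only that each step increase q by at most ε, and let these increases accumulate. Write the length of such a path as τ(W−k). Proposition 2 applies with δ = τ(W−k)ε, and gives

$$e^{2\tau}\ge\tau e^\tau\ge \frac{D}{(W-k)\varepsilon}.$$

For the problems of Proposition 3, halving the gap therefore takes Ω(N² log(C/(Nε))) changes when C ≥ 2Nε.

## 4. Attainment of the Bound

We first match Proposition 3 by means of an auction. Start with zero prices, the empty assignment, ε = δ/(2N), and a *reference vector* p′ = 0. Persons bid one at a time, in any order.

**Growth Phase:** Before each bid, the bidder i tests whether

$$\pi_i(p')-\pi_i(p)\ge5N\varepsilon .$$

If so, p′ is set to p and ε is doubled. The assignment is kept. The phase ends when the assignment is complete.

**Reduction Phase:** While ε ≥ 1/N, halve ε, set p′ to p, empty the assignment, and let persons bid until it is complete.

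**Proposition 4:** Let N ≥ 2 and 0 < δ ≤ (NC)^{1/2}. This auction ends with an optimal assignment and a gap less than 1. Its path has deterioration at most δ, length O(N² log(NC/δ)), and work O(NA log(NC/δ)).

**Proof:** Doubling ε preserves ε-CS. When the test succeeds, (2) gives

$$q(p)\le q(p')-4N\varepsilon, \tag{9}$$

with ε taken before the doubling. The inequality

$$q(p')+2N\varepsilon\le q(0)+\delta$$

holds initially, and by (9) it holds throughout the growth phase. By (2), q never exceeds q(p′)+Nε during this phase. If the phase ends with the value ε, the reduction phase adds at most Nε/2+Nε/4+⋯ ≤ Nε. Hence the deterioration is at most δ.

Call a period with constant ε a *stage*. Just before person i bids for object j we have

$$p_j-p'_j\le\pi_i(p')-\pi_i(p).$$

In the growth phase the right side is less than 5Nε. In the reduction phase γ(p′) ≤ 2Nε, so by (2) the right side is at most 3Nε. Each object therefore receives at most 5N bids in a stage, and a stage has length at most 5N² and work at most 5NA.

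Finally, γ(0) ≤ 2NC. By (9), q(p′) ≤ q(0) throughout the growth phase, and a doubling can occur only when 4Nε ≤ 2NC. There are thus O(log(NC/δ)) stages of growth and O(log(NC)) stages of reduction. The assumption on δ makes the second number O(log(NC/δ)) as well. The last stage ends with a complete assignment and ε < 1/N. **Q.E.D.**

On graphs of small profile, shorter paths exist. The next result asserts their existence only, since its construction uses an optimal assignment.

**Proposition 5:** Consider any problem whose graph has profile P and width w, and any $p^0$ with gap γ₀ > 0. Let δ > 0, Λ = ln(1+γ₀/δ), and R = 1+⌈log₂N⌉. There is a 1-path from $p^0$ to an optimal price vector, with no price decreases and with deterioration at most δ, whose length is at most

$$\min\Big\{N\lceil(w+1)\Lambda\rceil,\ \ (N+4P)\lceil(R+1)\Lambda\rceil,\ \ N+\tfrac12N(N+1)\Lambda\Big\}.$$

**Proof:** We first reduce to the case of zero values. Let {(i,i)} be optimal, and give each link i→j the weight

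$$b_{ij}=a_{ij}-a_{ii}+p^0_i-p^0_j\le\rho_i(p^0).$$

By optimality, no directed cycle has positive weight. Let $\Delta_j$ be the largest weight of a simple directed path ending at j, the empty path included. Then $b_{ij}+\Delta_i-\Delta_j\le0$, and (1) gives $0\le\Delta_j\le\gamma_0$.

For $\lambda\in[0,1]^N$ put $p_j(\lambda)=p^0_j+\lambda_j\Delta_j$. We have

$$b_{ij}+\lambda_i\Delta_i-\lambda_j\Delta_j=(1-\lambda_i)b_{ij}+\lambda_i(b_{ij}+\Delta_i-\Delta_j)+(\lambda_i-\lambda_j)\Delta_j ,$$

and consequently

$$\rho_i(p(\lambda))\le(1-\lambda_i)\rho_i(p^0)+\gamma_0\big(\lambda_i-\min_{j\in A(i)}\lambda_j\big).$$

Adding over i gives

$$\gamma(p(\lambda))\le\gamma_0\big(1-\min_j\lambda_j+F(\lambda)\big),$$

where F is the function (4) for the graph of the problem. Put β = δ/γ₀, so that Λ = ln(1+1/β). It suffices to raise λ from (0,…,0) to (1,…,1), one coordinate at a time, while maintaining

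$$F(\lambda)\le\beta+\min_j\lambda_j . \tag{10}$$

We give one schedule for each of the three bounds.

*First schedule.* Suppose that all coordinates equal τ. A *sweep* raises each of them by h, in an order attaining the width. By (4), F ≤ wh during the sweep. If w = 0, one sweep with h = 1 suffices. Otherwise take h = min{(β+τ)/w, 1−τ}. Then (10) holds, and every sweep except the last multiplies β+τ by 1+1/w. Since ln(1+1/w) ≥ 1/(w+1), there are at most ⌈(w+1)Λ⌉ sweeps.

*Second schedule.* Number the objects in an order attaining the profile, and put $c_m=f(\{1,\dots,m\})$, with c₀ = 0. The *rank* of object m is the least integer r ≥ 0 with $2^r\ge\max\{c_{m-1},c_m\}$. All ranks are less than R. An *r-block* is a maximal run of consecutive objects of rank at least r.

Given h, we raise an r-block by $h/2^r$ by scanning it from left to right. An object of rank r is raised by this amount in one change. An (r+1)-block is raised twice in succession, by $h/2^{r+1}$ each time, using the same procedure. A sweep applies the procedure to the single 0-block.

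In a sweep, an object m of rank r is changed $2^r\le1+2(c_{m-1}+c_m)$ times. So a sweep has at most N+4P changes.

Suppose that the coordinates of an r-block are equal when a call on it begins. By downward induction on r, they are nonincreasing from left to right during the call, differ by at most $h/2^r$, and are equal again when the call ends. Thus $\lambda_1\ge\dots\ge\lambda_N$ at all times, and for each r at most one r-block has unequal coordinates. By (4),

$$F(\lambda)=\sum_{m<N}c_m(\lambda_m-\lambda_{m+1}).$$

If $c_m\ge1$ and $r=\lceil\log_2c_m\rceil$, then m and m+1 lie in the same r-block. The terms with a given r therefore add up to at most $2^r\cdot h/2^r=h$. Hence F ≤ Rh, and we proceed as in the first schedule with R in place of w.

*Third schedule.* Here N ≥ 2, since γ₀ > 0. Let θ = exp(2/(N(N+1))). Visit the coordinates cyclically, and at the t-th visit set

$$\beta+\lambda_j=\min\{\beta\theta^t,\ \beta+1\}.$$

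When the numbers $\beta+\lambda_j$ are sorted, consecutive ones have ratio at most θ. Therefore

$$F(\lambda)\le\sum_j(\lambda_j-\min\lambda)\le(\beta+\min\lambda)\sum_{m=0}^{N-1}(\theta^m-1).$$

For 0 ≤ u ≤ 2/(N+1) we have $e^u-1\le u/(1-u)\le u(N+1)/(N-1)$. Taking u = m ln θ shows that the last sum is at most 1, so (10) holds. All coordinates reach 1 within N+Λ/ln θ visits. **Q.E.D.**

The following examples show how closely Propositions 2 and 5 fit. In each, we consider the shortest 1-path to an optimum with deterioration at most δ.

**Example 1 (Arbitrary graphs):** In H(G,1,C), list the objects of G₁ before those of G₂. This shows that the profile is at most 2P(G). Suppose that G is indecomposable, P(G) ≥ 2(n+1), and Λ ≥ 1. Then the shortest path from zero prices has length between P(G)Λ/2 and O(P(G)Λ log N).

**Example 2 (The constant for rising prices):** Replace G₂ by a single node. If its price never falls, the proof of Proposition 2 applies with y₂ equal to that price and Γ₂ = 0. Take L = 1, and let G be complete with n = N−1, so that P(G) = n(n−1)/2. This is a price war among N persons for N−1 objects. Together with the third schedule, it shows that the worst-case length for paths without price decreases is

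$$\big(\tfrac12N^2+O(N)\big)\Lambda+O(N).$$

**Example 3 (Planar graphs):** A planar graph on m vertices can be split into two nonadjacent parts, each with at most 2m/3 vertices, by deleting O(√m) vertices [16]. Given a planar problem of bounded degree, contract a complete assignment and apply this fact recursively. The resulting order shows that w = O(√N).

For the converse, let G be a square grid of even side, with persons and objects placed as on a checkerboard. Divide it into 2×2 cells and assign within the cells. The links within two adjacent cells form a strongly connected graph on four nodes. So whenever X splits these four objects, one of the four persons is counted in f(X). In particular, G is indecomposable.

If n/4 ≤ |X| ≤ n/3, then X meets between 1/4 and 2/3 of the cells. There are then Ω(√n) adjacent pairs of cells of which X meets exactly one, and each cell belongs to at most four pairs. Thus f(X) = Ω(√n) and P(G) = Ω(n^{3/2}). Since H(G,1,C) is planar, the worst case over planar problems of degree at most five is Θ(N^{3/2}Λ) for Λ ≥ 1.

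**Example 4 (The factor log N can be necessary):** Let G have layers $V_1,\dots,V_m$ of $s_l=\lceil\sqrt{m/l}\,\rceil$ nodes. Link each node to all other nodes in its own and adjacent layers. Then n = Θ(m), and ordering by layers gives $P(G)=O(\sum_l s_l^2)=O(m\log m)$. We show that in H(G,1,1), with δ = 1, every path from zero to an optimum has length Ω(m log²m).

Along such a path F ≤ 2 on each copy. At the end the prices are constant on each copy, and the two constants differ by at least 1. Fix a copy whose prices have moved by at least 1/2, and let J be an interval of length 1/2 between their initial and final values.

At any time, let $b_l$ be the mean price in $V_l$. Let $e_l$ be $b_l$ minus the smallest price in $V_l$ and its adjacent layers. Then

$$\sum_l s_le_l=F\le2,\qquad |b_l-b_{l+1}|\le e_l+e_{l+1}.$$

The mean of $|p_j-b_l|$ over $V_l$ is at most $2e_l$. So the mean of $|p_j-b_1|$ over $V_l$ is at most $3(e_1+\dots+e_l)$.

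By (5), the prices of the copy differ by at most 2, so one change moves b₁ by at most 4/s₁. For every τ ∈ J there is therefore a time at which |b₁−τ| ≤ 4/s₁. Put $u_l=\sqrt{m/l}-\sqrt{m/(l+1)}$, so that $u_l+\dots+u_m\le s_l$. At that time

$$\sum_l\frac{u_l}{s_l}\sum_{j\in V_l}|p_j-\tau|\le3\sum_ls_le_l+4\le10 .$$

Suppose that $p_j$ takes $\nu_j$ different values along the path. The distance from τ to the nearest of them has mean at least $1/(8\nu_j)$ over J. Averaging over τ gives $\sum_l(u_l/s_l)\sum_{j\in V_l}1/\nu_j\le80$. Since $u_ls_l\ge m/(2(l+1)^2)$, the Cauchy–Schwarz inequality yields

$$80\sum_j\nu_j\ge\Big(\sum_l\sqrt{u_ls_l}\Big)^2=\Omega(m\log^2m).$$

The length is at least $\sum_j\nu_j-n$. It is thus Ω((N+P) log N), although Λ = ln 2.

## 5. Scaling Methods

We now allow a large deterioration and restrict instead the precision to which the values are read. Suppose that $|a_{ij}|<2^B$, and put $\eta_b=2^{B-b}$. For K ≥ 1, a *K-scaling method* knows the graph and generates a k-path in stages b = 0, 1, …, B, subject to two conditions.

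a) In stage b, its only access to the values is to compare a value, or a difference of two values of one person, with an integer multiple of $\eta_b$.

b) Every price vector of stage b, including the first and the last, has gap at most $KN\eta_b$.

The initial vector is chosen in stage 0, and each later stage starts where the preceding one ends. Comparisons, memory, computation and random choices are free.

Two forms of the auction algorithm, started from zero prices with ε = η_b in stage b, are of this kind. One truncates the values to multiples of ε. The other uses the exact values and rounds the bidding increments down to multiples of ε. In both, the prices are multiples of ε, and the bids can be computed as in a). Both maintain 3ε-CS with respect to the true values. Hence stage b starts with gap at most 6Nη_b, and the argument for (2) gives b) with K = 9. Further stages with ε < 1 only lengthen the path.

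For the lower bound, take H(G,L,x) with L = n+1. Add a second chain of L links, each of value −x, leading from v₁ to v₂ through new nodes. Call this problem H′(G,x). It has N = 4n persons.

The optimal prices of Section 3 extend to it, falling by x along each new link, so again γ = q. The derivation of (8) applies to each chain separately. For the second chain the two copies are exchanged and x is replaced by −x. Thus

$$\gamma(p)\ge\Gamma_1+\Gamma_2+|Y-Lx| . \tag{11}$$

Each newly read bit of x changes the required distance between the two copies, and Proposition 1 limits how fast they can respond.

**Proposition 6:** Let G be indecomposable with n persons, and let W = P(G)−kn > 0. Let x be uniformly distributed over the odd integers in $(0,2^B)$. On H′(G,x), the expected number of price changes within G₁ and G₂ made by any K-scaling method is at least

$$\frac{W}{32K}\big(B-\log_2(32K)\big).$$

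**Proof:** Let $Y_b$ be the value of Y at the end of stage b, and let $T_b$ be the expected number of changes within the two copies during this stage.

By b) and (11), $\Gamma_1+\Gamma_2\le KN\eta_b$ throughout stage b. Applying (6) in both directions, we see that a step with κ changes within the copies moves Y by at most $\kappa KN\eta_b/W$. Also $|Y_B-Lx|\le KN$. Therefore

$$E|Y_b-Lx|\le KN+\frac{KN}{W}\sum_{b'>b}\eta_{b'}T_{b'} . \tag{12}$$

Suppose that $\eta_b\ge32K$. All values, and all differences of two values of one person, belong to {0, x, −x}. By a), $Y_b$ is determined by the method's random choices and by the two consecutive multiples of $\eta_b$ between which x lies. The odd integers between these multiples can be arranged in pairs at distance $\eta_b/2$. For each pair, the two values of $|Y_b-Lx|$ add up to at least $L\eta_b/2$. Since L ≥ N/4, we obtain

$$E|Y_b-Lx|\ge N\eta_b/16 .$$

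Substituting in (12), and using $KN\le N\eta_b/32$, gives

$$\sum_{b'>b}2^{b-b'}T_{b'}\ge\frac{W}{32K}.$$

This holds for at least B−log₂(32K) values of b. When we add these inequalities, each $T_{b'}$ receives a total coefficient less than 1, and the result follows. **Q.E.D.**

Now take the expanders of Section 3, with k ≤ cN for a small constant c, with K fixed, and with B large. Every K-scaling method then needs Ω(N² log C) price changes and Ω(NA log C) work in the worst case, at every density. For such methods, the factor NA and the factor log C in the complexity bound of [1] are therefore necessary together, on the same problem and under any bidding order.
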